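\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\def\ud{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Linear Dependence of Uncorrelated S$\alpha$S Variables:\\ A M\"untz Criterion for Symmetric Covariations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonzero uncorrelated Gaussian variables are linearly independent. We determine when this remains true for jointly symmetric $\alpha$-stable variables, $0<\alpha<2$, if covariance is replaced by the signed symmetric covariations of Ding and Peng with orders $\beta$ in an arbitrary set $B\subset[0,\infty)$. It remains true if and only if $\alpha\ge1$ and, in addition, either $\alpha-1$ lies in the closure of $B$ or $\sum_{\beta\in B}\beta/(1+\beta^2)=\infty$. In every other case there is $c>0$ such that, for all large $d$, a space of dimension $d$ can contain $d^{1+c}$ pairwise uncorrelated variables of scale one. For $\alpha<1$ this happens even when the signed symmetric covariations of all orders vanish. For a single order $\beta\ge\alpha/2$, the largest number of such variables is $O(d^{4/(2+\alpha)})$. The excess of this exponent over $1$ is optimal up to an absolute factor, and for $\beta=\alpha/2$ the exponent is asymptotically sharp as $\alpha\to0$.
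\end{abstract}

\section{Background and Motivation}
\label{sec:background}
Symmetric stable laws are the heavy-tailed counterparts of centered Gaussian laws. Both families are closed under linear maps, so both are used to build factor models, in which many observed variables are linear combinations of a few underlying ones. In the Gaussian case the rank of the covariance matrix tells how many underlying variables are needed. A non-Gaussian stable vector has no covariance matrix, and its dependence is described by a measure on the sphere (see \cite{ST}).

\begin{definition}
Let $\alpha\in(0,2)$. A random vector $\bm X=(X_1,\ldots,X_N)$ is symmetric $\alpha$-stable (S$\alpha$S) if
$$
\mathbb E\,e^{i\langle\bm\theta,\bm X\rangle}=\exp\Big(-\int_{S_N}|\langle\bm\theta,\bm s\rangle|^\alpha\,\varGamma(\mathrm d\bm s)\Big),\qquad\bm\theta\in\mathbb R^N,
$$
for a finite symmetric measure $\varGamma$ on the unit sphere $S_N$ of $\mathbb R^N$. This measure is unique and is called the spectral measure. The scale of $X_i$ is $\|X_i\|_\alpha=(\int|s_i|^\alpha\ud\varGamma)^{1/\alpha}$.
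\end{definition}

We assume $\alpha\in(0,2)$ throughout. Several substitutes for covariance have been built from $\varGamma$. Miller \cite{Miller} and Cambanis and Miller \cite{CM} studied the covariation $[X_i,X_j]_\alpha=\int s_is_j^{\langle\alpha-1\rangle}\ud\varGamma$ for $\alpha>1$, where $s^{\langle p\rangle}=|s|^p\sign(s)$ and $0^{\langle p\rangle}=0$. Garel and Kodia \cite{GK} proposed a symmetrized coefficient. Damarackas and Paulauskas \cite{DP} studied the $\alpha$-spectral covariance $\int(s_is_j)^{\langle\alpha/2\rangle}\ud\varGamma$. Ding and Peng \cite{DingPeng} then introduced the following family, which contains the last quantity at $\beta=\alpha/2$.

\begin{definition}
\label{def:cov}
For $\beta\ge0$ put $K_\beta(s,t)=0$ if $st=0$, and otherwise
$$
K_\beta(s,t)=\sign(st)\min\{|s|,|t|\}^{\beta}\max\{|s|,|t|\}^{\alpha-\beta}.
$$
The signed symmetric covariation of order $\beta$ is
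$$
[X_i,X_j]_{\alpha,\beta,1}=\int_{S_N}K_\beta(s_i,s_j)\,\varGamma(\mathrm d\bm s).
$$
\end{definition}

This number depends only on the law of $(X_i,X_j)$, see \cite[Sect.~3]{DingPeng}. Omitting the sign gives an unsigned version $[X_i,X_j]_{\alpha,\beta,0}$. The series representation in \cite[Sect.~4]{DingPeng} yields
\begin{equation}
\label{series}
\|X_i\pm X_j\|_\alpha^\alpha=\sum_{k=0}^\infty\binom{\alpha}{k}(\pm1)^k[X_i,X_j]_{\alpha,k,\,k\bmod2}.
\end{equation}
An unsigned symmetric covariation vanishes only for independent variables \cite[Sect.~5]{DingPeng}. It is therefore the signed ones that provide a notion of being uncorrelated.

\begin{definition}
Let $B\subset[0,\infty)$ be nonempty. Jointly S$\alpha$S variables $X_1,\ldots,X_N$ are $B$-uncorrelated if $[X_i,X_j]_{\alpha,\beta,1}=0$ for all $i\ne j$ and all $\beta\in B$. We denote by $N_{\alpha,B}(d)$ the supremum of the sizes of $B$-uncorrelated families whose members have scale one and whose linear span has dimension at most $d$. We write $N_{\alpha,\beta}(d)$ when $B=\{\beta\}$.
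\end{definition}

Independent variables show that $N_{\alpha,B}(d)\ge d$. The Gaussian case suggests the following question.
\begin{quote}
\emph{Are nonzero $B$-uncorrelated variables linearly independent? If they are not, how large is $N_{\alpha,B}(d)$?}
\end{quote}
For the conventional covariation the answer is immediately yes, because it is linear in its first argument. Symmetric covariations have no such linearity, and a small example shows that something can go wrong. Let $\xi_1,\ldots,\xi_4$ be independent of scale one, and let $X_i=4\xi_i-(\xi_1+\cdots+\xi_4)$. Then $X_1+\cdots+X_4=0$, while $[X_i,X_j]_{\alpha,\beta,1}=2-2\cdot3^{\alpha-\beta}$ for $i\ne j$, which vanishes at $\beta=\alpha$.

We answer the first part of the question for every $\alpha$ and $B$. Put
$$
\Sigma(B)=\sum_{\beta\in B}\frac{\beta}{1+\beta^2}\in[0,\infty].
$$
Theorem \ref{thm:criterion} shows that linear independence is forced exactly when
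\begin{equation}
\label{criterion}
\alpha\ge1\qquad\text{and}\qquad\big(\,\alpha-1\in\overline B\ \text{ or }\ \Sigma(B)=\infty\,\big),
\end{equation}
and that otherwise $N_{\alpha,B}(d)\ge d^{1+c}$ for some $c>0$ and all large $d$. The condition $\Sigma(B)=\infty$ is that of the full M\"untz theorem \cite{BE}. For $\alpha<1$, where the conventional covariation is unavailable, even the whole signed family fails to detect linear dependence. For the second part of the question, Theorem \ref{thm:count} gives
$$
d^{\,1+(2-\alpha)/5000}\le N_{\alpha,\beta}(d)\le C_{\alpha,\beta}\,d^{\,1+(2-\alpha)/(2+\alpha)}
$$
when $\beta\ge\alpha/2$ and $d$ is large.

To our knowledge the question has not been considered before. The closest results come from two other subjects. The first is the study of equilateral sets in $\ell_p^d$. For $1\le p<2$ these have $O(d\log d)$ points, by work of Alon and Pudl\'ak \cite{AP} and of Konyagin (see \cite{GXZ}). Swanepoel \cite{Swanepoel} constructed $(1+\varepsilon_p)d$ points for $1<p<2$, and a recent preprint \cite{Kusner1} obtains $cd\sqrt{\log\log d}$ points for $p=1$ and infinitely many $d$. Those results concern distances, and their $d$ counts coordinates, which here would correspond to pairs of atoms of $\varGamma$. Our short proof that (\ref{criterion}) suffices is related to the rank arguments of Swanepoel for $p=4$ and of Ge, Xu and Zhou \cite{GXZ} for $2\le p\le4$.

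The second subject is matrix rigidity. Alman and Williams \cite{AW} lowered the rank of the Walsh--Hadamard matrix by a power of its size through a sparse change of entries. Malykhin \cite{Malykhin} observed that such a change can be small in $L_p$ for $p<2$. Our construction builds on this idea. Approximation in $L_\alpha$ is not enough for us, since we need exact zeros, for infinitely many kernels at once, including kernels that are not positive semidefinite. Our upper bound follows the pattern of Forster's bound on sign-rank \cite{Forster}, combined with a reweighting lemma of Cohen et al.\ \cite{Cohen}.

The paper proceeds as follows. Sect.~\ref{sec:exp} gives the estimate for exponential sums through which the M\"untz condition enters. Sect.~\ref{sec:matrices} studies symmetric covariation matrices and proves that (\ref{criterion}) suffices. Sect.~\ref{sec:construction} contains the main construction and the criterion. Sect.~\ref{sec:dimension} proves the upper bound and examines its sharpness, and Sect.~\ref{sec:conclusion} lists what remains open. Three technical lemmas are proved in the Appendix.

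\section{Exponential Sums with Sparse Exponents}
\label{sec:exp}
For $st\ne0$ we have
\begin{equation}
\label{Kexp}
K_\beta(s,t)=\sign(st)\max\{|s|,|t|\}^\alpha\,e^{-\beta|\log|s/t||}.
\end{equation}
Linear combinations of symmetric covariations thus correspond to exponential sums. For $B\subset(0,\infty)$, let $\mathcal E(B)$ be the space of finite sums $p(t)=\sum_{\beta\in B}\lambda_\beta e^{-\beta t}$ with real coefficients. We write
$$
\|p\|_{(L)}=\sup_{t\ge L}|p(t)|.
$$
This supremum is attained, because $p(t)\to0$ as $t\to\infty$. Let $p^{>b}$ and $p^{<b}$ be the parts of $p$ with exponents $\beta>b$ and $\beta<b$, respectively.

The next lemma is of a classical type, going back to Clarkson and Erd\H os \cite{CE} and Schwartz \cite{Schwartz}. We need a version in which the exponents may accumulate at both $0$ and $\infty$, and we prove it in Sect.~\ref{app:exp}.

\begin{lem}
\label{lem:exp}
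Let $B\subset(0,\infty)$ satisfy $\Sigma(B)<\infty$, and let $b>0$ with $b\notin\overline B$. There are constants $C,t_0>0$, depending only on $B$ and $b$, such that every $p\in\mathcal E(B)$ satisfies
\begin{align*}
|p^{>b}(t)|&\le Ce^{-bt}\|p\|_{(0)}\qquad\text{for }t\ge t_0,\\
|p^{<b}(t)|&\le Ce^{-bt}\|p\|_{(0)}\qquad\text{for }t\le0.
\end{align*}
\end{lem}

\begin{cor}
\label{cor:exp}
Let $B\subset(0,\infty)$ satisfy $\Sigma(B)<\infty$. In each case below, $C\ge1$ is independent of $p\in\mathcal E(B)$, $t$ and $L$.
\begin{description}
\item[(i)] If $0<b_+<\inf B$, then
\begin{equation}
\label{H1}
|p(t)|\le Ce^{-b_+t}\|p\|_{(0)},\qquad t\ge0.
\end{equation}
\item[(ii)] If $0<b_-<b_+$ and $\overline B\cap[b_-,b_+]=\emptyset$, then
\begin{equation}
\label{H2}
|p(t)|\le C\big(e^{-b_+t}\|p\|_{(0)}+e^{b_-(L-t)}\|p\|_{(L)}\big),\qquad0\le t\le L.
\end{equation}
\end{description}
\end{cor}
\begin{proof}
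Take $t_0$ from Lemma \ref{lem:exp} with $b=b_+$. For $t\le t_0$ both bounds hold as soon as $C\ge e^{b_+t_0}$. Let $t\ge t_0$. In (i) we have $p=p^{>b_+}$, and the first estimate of the lemma applies. In (ii) we have $p=p^{>b_+}+p^{<b_-}$. To bound the additional part, apply the second estimate with $b=b_-$ to $p(L+\cdot)$ at the point $t-L$.
\end{proof}

\section{Symmetric Covariation Matrices}
\label{sec:matrices}
Let $R_\beta(\bm X)$ be the matrix with entries $[X_i,X_j]_{\alpha,\beta,1}$. Its diagonal entries are $\|X_i\|_\alpha^\alpha$, whatever the value of $\beta$. We use two elementary facts repeatedly.

First, $\sum_ic_iX_i=0$ almost surely if and only if $\sum_ic_is_i=0$ for $\varGamma$-almost all $\bm s$. Hence the span of the $X_i$ has the same dimension as the smallest subspace of $\mathbb R^N$ carrying $\varGamma$.

Second, let $\bm X=F\bm\xi$, where $F$ is a real matrix and $\bm\xi$ has independent S$\alpha$S coordinates of scale one. Each nonzero column $f$ of $F$ contributes mass $\|f\|_2^\alpha/2$ to $\varGamma$ at each of the points $\pm f/\|f\|_2$. By homogeneity, $R_\beta(\bm X)$ equals
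\begin{equation}
\label{RF}
R_\beta(F):=\Big(\sum_lK_\beta(F_{il},F_{jl})\Big)_{i,j}.
\end{equation}
For finitely many weights $\omega_j\ge0$, placing the matrices $\omega_j^{1/\alpha}F_j$ side by side realizes $\sum_j\omega_jR_\beta(F_j)$, simultaneously for all $\beta$.

\begin{lem}
\label{lem:psd}
Let $\beta\ge\alpha/2$. There is an odd nondecreasing function $\varphi$ with $\varphi(1)>0$ such that, for every $T>0$, the kernel
$$
K_\beta(s,t)-T^\alpha\varphi(s/T)\varphi(t/T)
$$
is positive semidefinite on $\mathbb R$. In particular, $K_\beta$ is positive semidefinite.
\end{lem}
\begin{proof}
By homogeneity we may take $T=1$. If $\beta=\alpha/2$, let $\varphi(s)=s^{\langle\alpha/2\rangle}$. If $\beta>\alpha/2$, then $K_\beta(s,t)=\langle g_s,g_t\rangle$ in $L_2\big((0,\infty),(2\beta-\alpha)v^{2\beta-\alpha-1}\mathrm dv\big)$, where
$$
g_s(v)=s^{\langle\alpha-\beta\rangle}\mathbf 1_{\{v<|s|\}}.
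$$
The function $v^{-\beta}\mathbf 1_{\{v>1/2\}}$ belongs to this space. Let $\psi$ be its normalization, and put $\varphi(s)=\langle g_s,\psi\rangle$. The Cauchy--Schwarz inequality gives the positive semidefiniteness. The function $\varphi$ is odd and vanishes on $[0,1/2]$. For $s\ge1/2$ it is a positive multiple of $\int_{1/(2s)}^1x^{\beta-\alpha-1}\ud x$.
\end{proof}

\begin{lem}
\label{lem:closure}
A $B$-uncorrelated family is $\overline B$-uncorrelated. If $\Sigma(B)=\infty$, it is $[0,\infty)$-uncorrelated.
\end{lem}
\begin{proof}
By (\ref{Kexp}) and dominated convergence, $\beta\mapsto[X_i,X_j]_{\alpha,\beta,1}$ extends to a bounded continuous function on $\re\beta\ge0$, holomorphic in the interior. Continuity gives the first claim. Unless the function vanishes identically, its zeros $z$ in the open half-plane satisfy the Blaschke condition $\sum\re z/(1+|z|^2)<\infty$. This gives the second claim.
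\end{proof}

\begin{prop}[Sufficient condition for linear independence]
\label{prop:sufficient}
If (\ref{criterion}) holds, then nonzero $B$-uncorrelated variables are linearly independent.
\end{prop}
\begin{proof}
By Lemma \ref{lem:closure}, $R_{\alpha-1}(\bm X)$ is diagonal, and its diagonal entries are positive. We use the identity
\begin{equation}
\label{identity}
K_{\alpha-1}(s,t)+K_1(s,t)=s\,t^{\langle\alpha-1\rangle}+s^{\langle\alpha-1\rangle}t,
\end{equation}
whose integrated form for $\alpha>1$ appears in \cite[Sect.~3]{DingPeng}. Suppose $\sum_ic_iX_i=0$. Put $(s,t)=(s_i,s_j)$ in (\ref{identity}), multiply by $c_ic_j$, and sum over $i,j$. The right-hand side then vanishes $\varGamma$-almost everywhere. Since $1\ge\alpha/2$, Lemma \ref{lem:psd} gives
$$
\bm c^\top R_{\alpha-1}(\bm X)\bm c=-\bm c^\top R_1(\bm X)\bm c\le0.
$$
Hence $\bm c=0$.
\end{proof}

\begin{remark}[On finitely supported spectral measures]
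\label{rmk:finite}
Suppose that $\alpha<1$, $\Sigma(B)=\infty$ and $\varGamma$ has finite support. Then the formula in Definition \ref{def:cov} defines an entire function of $\beta$. The preceding proof applies at the negative order $\alpha-1$ and again gives linear independence. The examples constructed below for $\alpha<1$ and $B=[0,\infty)$ must therefore have spectral measures of infinite support.
\end{remark}

\section{Linear Dependence with Vanishing Symmetric Covariations}
\label{sec:construction}
We now show that (\ref{criterion}) is necessary. We first describe an algebra of matrices on which (\ref{RF}) can be computed exactly. We then find, within this algebra, enough matrices with a common small column space to cancel all off-diagonal entries.

\subsection{Conference Matrices}
For every prime power $q\equiv1\pmod4$, Paley's construction \cite{Paley} gives a symmetric matrix $H$ of order $q+1$, with zero diagonal and all other entries $\pm1$, such that $H^2=qI$. For $A\in\mathbb F_2^{2n}$, let $|A|$ be the number of ones in $A$, and put
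$$
H_A=H^{A_1}\otimes\cdots\otimes H^{A_{2n}},\qquad Z_A=q^{-|A|/2}H_A,
$$
where $H^0=I$ and $H^1=H$. These are symmetric matrices of order $N=(q+1)^{2n}$. They satisfy $Z_AZ_{A'}=Z_{A+A'}$, and $Z_A$ has zero diagonal when $A\ne0$.

\begin{lem}
\label{lem:algebra}
If $F=\sum_Aa_AH_A$ with real coefficients, then
$$
R_\beta(F)=\sum_{A,A'}K_\beta(a_A,a_{A'})\,q^{(|A|+|A'|)/2}\,Z_{A+A'}.
$$
\end{lem}
\begin{proof}
The entry $(H_A)_{il}$ is $\pm1$ if $A$ marks exactly the places where the multi-indices $i$ and $l$ differ, and it is zero otherwise. Since $K_\beta$ is odd in each argument,
$$
K_\beta(F_{il},F_{jl})=\sum_{A,A'}K_\beta(a_A,a_{A'})(H_A)_{il}(H_{A'})_{jl}.
$$
Now sum over $l$.
\end{proof}

The coefficients will be placed on cosets of a linear code. The next lemma supplies cosets in which two prescribed words have weights far from those of all the others. It follows from the standard random construction of a nearly balanced code, see Sect.~\ref{app:code}.

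\begin{lem}
\label{lem:code}
Let $k\ge2$, $n=324k$ and $G=\mathbb F_2^{2k}$. There is an injective linear map $\kappa:G\to\mathbb F_2^{2n}$ with the following property. For every $u\in G\setminus\{0\}$ and $\nu\in\{0,1\}$ there is $A\in\mathbb F_2^{2n}$ such that $h(w)=|A+\kappa(w)|-n$ satisfies
$$
h(0)=144k,\qquad h(u)=(-1)^\nu144k,\qquad|h(w)|\le72k\ \text{ for }w\notin\{0,u\}.
$$
\end{lem}

\subsection{Construction of Uncorrelated Families}
\begin{thm}
\label{thm:lower}
Let $B\subset[0,\infty)$ be nonempty and $0<\delta\le\min\{1,2-\alpha\}$. Assume that one of the following holds:
\begin{description}
\item[(a)] $\delta\le1-\alpha$;
\item[(b)] $\Sigma(B)<\infty$ and $\dist(\alpha-1,B)>\delta$.
\end{description}
Then $N_{\alpha,B}(d)\ge d^{1+\delta/2000}$ for all sufficiently large $d$.
\end{thm}
\begin{proof}
\emph{Step 1: reduction.} Write $b_\pm=\alpha-1\pm\delta$. We claim that we may assume $B\subset(0,\infty)$, $0\le b_+\le\alpha$, and one of the following:
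\begin{description}
\item[Case I:] (\ref{H1}) holds on $\mathcal E(B)$;
\item[Case II:] $b_->0$ and (\ref{H2}) holds on $\mathcal E(B)$.
\end{description}
Under (a), increase $\delta$ to $1-\alpha$ and replace $B$ by $(0,\infty)$, as Lemma \ref{lem:closure} allows. Then $b_+=0$, and (\ref{H1}) holds with $C=1$.

If (a) fails, then (b) holds and $b_+>0$. If $0\in B$, replace this point by the sequence $\{2^{-j}:j\ge j_0\}$. For large $j_0$ this preserves (b), and Lemma \ref{lem:closure} recovers the order $0$. If now $B\subset(b_+,\infty)$, Corollary \ref{cor:exp}(i) gives Case I. Otherwise $B$ has a point below $b_-$, so $b_->0$, and Corollary \ref{cor:exp}(ii) gives Case II. In every case $b_+\le\alpha$, because $\delta\le1$.

\medskip
\emph{Step 2: the subspace.} Put $q=5^{\lceil1/(36\delta)\rceil}$, so that $q^{36\delta}\ge5$. With $C$ as in Step 1, let $k\ge2$ be any integer such that
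\begin{equation}
\label{klarge}
6C(4/5)^k<1.
\end{equation}
Take $n,G,\kappa$ from Lemma \ref{lem:code}, and set $N=(q+1)^{648k}$ and $L=144k\log q$. Write $G=G_1\oplus G_2$, with both summands of dimension $k$. The matrices
$$
P_i=2^{-k}\sum_{w\in G_i}Z_{\kappa(w)},\qquad i=1,2,
$$
are orthogonal projections of trace $2^{-k}N$. The sum $V\subset\mathbb R^N$ of their ranges therefore satisfies
\begin{equation}
\label{dimV}
\dim V\le2^{1-k}N.
\end{equation}

\medskip
\emph{Step 3: matrices with columns in $V$.} Choose parameters
$$
u\in G\setminus\{0\},\qquad\nu\in\{0,1\},\qquad\varepsilon\in\{-1,1\},\qquad t\ge0.
$$
Take $A$ and $h$ from Lemma \ref{lem:code}, and put $y_w=\frac12(144k-h(w))\log q$. Then
\begin{equation}
\label{y}
y_0=0,\qquad y_u=\nu L,\qquad L/4\le y_w\le3L/4\ \text{ for }w\notin\{0,u\},
\end{equation}
and $q^{|A+\kappa(w)|/2}=q^{234k}e^{-y_w}$. Fix $i\in\{1,2\}$ with $u\notin G_i$, and let $D=G_i\cup(u+G_i)$. Define
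$$
F=\sum_{w\in D}a_wH_{A+\kappa(w)},\qquad
a_w=\begin{cases}\varepsilon e^{y_w-t},&w\in G_i,\\ e^{y_w},&w\in u+G_i.\end{cases}
$$
Since $F=2^kq^{234k}P_i\big(\varepsilon e^{-t}Z_A+Z_{A+\kappa(u)}\big)$, all columns of $F$ lie in $V$. Lemma \ref{lem:algebra} gives
\begin{equation}
\label{Rgadget}
q^{-468k}R_\beta(F)=\rho_0(F)I+2\sum_{z\in G\setminus\{0\}}\rho_{z,\beta}(F)Z_{\kappa(z)}.
\end{equation}
Here $\rho_0(F)=\sum_{w\in D}e^{-2y_w}|a_w|^\alpha>0$ does not depend on $\beta$, and
$$
\rho_{z,\beta}(F)=\sum_{\{w,w'\}\subset D:\ w+w'=z}e^{-y_w-y_{w'}}K_\beta(a_w,a_{w'}).
$$

\medskip
\emph{Step 4: exact cancellation for finitely many orders.} Let $B'\subset B$ be finite and nonempty. We claim that the origin lies in the convex hull of the vectors $(\rho_{z,\beta}(F))_{z\ne0,\,\beta\in B'}$, where $F$ runs over the matrices of Step 3.

Suppose not. By separation in finite dimension, there are real numbers $\lambda_{z,\beta}$, not all zero, such that
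$$
\Lambda(F):=\sum_{z,\beta}\lambda_{z,\beta}\,\rho_{z,\beta}(F)\ge0\qquad\text{for all these }F.
$$
Put $p_z(x)=\sum_{\beta\in B'}\lambda_{z,\beta}e^{-\beta x}$. By (\ref{Kexp}), $\Lambda(F)$ is the sum, over all two-element subsets $\{w,w'\}$ of $D$, of the terms
\begin{equation}
\label{term}
\sign(a_wa_{w'})\,e^{-y_w-y_{w'}}\max\{|a_w|,|a_{w'}|\}^\alpha\,p_{w+w'}\big(\big|\log|a_w/a_{w'}|\big|\big).
\end{equation}
Define $M>0$ by
$$
M=\begin{cases}\max_z\|p_z\|_{(0)}&\text{in Case I},\\[2pt]
\max_z\max\big\{\|p_z\|_{(0)},\,e^{(\alpha-1)L}\|p_z\|_{(L)}\big\}&\text{in Case II}.\end{cases}
$$
The term of the pair $\{0,u\}$ equals $\varepsilon e^{(\alpha-1)\nu L}p_u(\nu L+t)$. We choose $u,\nu,t,\varepsilon$ so that it equals $-M$, and we show that the other terms are too small to compensate.

In Case II, (\ref{H2}) for $x\le L$ and the definition of $M$ for $x\ge L$ give
\begin{equation}
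\label{envelope}
|p_z(x)|\le CM\big(e^{-b_+x}+e^{-\delta L}e^{-b_-x}+e^{-(\alpha-1)L}\big),\qquad x\ge0.
\end{equation}
In Case I the same bound holds with only the first summand.

Fix $\{w,w'\}\ne\{0,u\}$, and let $y\le y'$ be the numbers $y_w,y_{w'}$ in increasing order. By (\ref{y}),
\begin{equation}
\label{gaps}
y'\ge L/4,\qquad y'-y\le3L/4.
\end{equation}
For $b\in[0,\alpha]$, the kernel $K_b$ is nondecreasing in each positive argument. Since $|a_w|\le e^{y_w}$, it follows that
$$
e^{-y-y'}K_b(|a_w|,|a_{w'}|)\le e^{-y-y'}K_b(e^y,e^{y'})=e^{-(2-\alpha)y+(\alpha-1-b)(y'-y)}.
$$
We apply this with $b=b_+$, and in Case II also with $b=b_-$ and $b=0$. By (\ref{envelope}), the absolute value of (\ref{term}) is at most
$$
CM\big(e^{-(2-\alpha)y-\delta(y'-y)}+e^{-\delta(L-y'+y)}+e^{-(\alpha-1)(L-y'+y)}\big),
$$
where the last two summands occur only in Case II. We have $\delta\le2-\alpha$, and in Case II also $\delta<\alpha-1$. By (\ref{gaps}), each summand is therefore at most $e^{-\delta L/4}=q^{-36\delta k}\le5^{-k}$.

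There are fewer than $2\cdot4^k$ pairs in $D$. Hence (\ref{klarge}) gives
$$
\Lambda(F)\le-M+6C(4/5)^kM<0,
$$
a contradiction. This proves the claim.

By (\ref{Rgadget}), some finite convex combination of the matrices $R_\beta(F)$ is thus the same positive multiple of $I$ for every $\beta\in B'$. Using (\ref{RF}) and rescaling, we obtain an S$\alpha$S vector $\bm X$ with values in $V$ such that $R_\beta(\bm X)=I$ for all $\beta\in B'$.

\medskip
\emph{Step 5: all orders.} The space $V$ does not depend on $B'$. Let $\mathcal K$ be the set of symmetric measures $\varGamma$ on $V\cap S_N$ with $\int|s_i|^\alpha\ud\varGamma=1$ for every $i$. Since $\sum_i|s_i|^\alpha\ge1$ on $S_N$, these measures have mass at most $N$, so $\mathcal K$ is weakly compact. For $\beta>0$ the kernel $K_\beta$ is continuous on $\mathbb R^2$, so the condition $R_\beta=I$ defines a closed subset of $\mathcal K$. By Step 4, these subsets, indexed by $\beta\in B$, have the finite intersection property. They therefore have a common point, and (\ref{dimV}) yields
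$$
N_{\alpha,B}\big(2^{1-k}(q+1)^{648k}\big)\ge(q+1)^{648k}\qquad\text{for all large }k.
$$

Put $\eta=1/(648\log_2(q+1))$, so that $2^k=N^\eta$. The dimensions $2N^{1-\eta}$ above form a geometric progression in $k$, and $N_{\alpha,B}$ is nondecreasing. Hence $N_{\alpha,B}(d)\ge c\,d^{1+\eta}$ for all large $d$, with $c>0$ independent of $d$. Finally,
$$
\log_2(q+1)\le\Big(1+\frac1{36\delta}\Big)\log_26\le\frac3\delta,
$$
so $\eta\ge\delta/1944>\delta/2000$.
\end{proof}

\subsection{Criterion for Linear Independence}
We can now answer the first part of the question raised in Sect.~\ref{sec:background}.

\begin{thm}
\label{thm:criterion}
Let $\alpha\in(0,2)$, and let $B\subset[0,\infty)$ be nonempty. The following are equivalent.
\begin{description}
\item[(i)] Every $B$-uncorrelated family of nonzero jointly S$\alpha$S variables is linearly independent.
\item[(ii)] $N_{\alpha,B}(d)=d$ for all $d\ge1$.
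\item[(iii)] $\alpha\ge1$, and either $\alpha-1\in\overline B$ or $\Sigma(B)=\infty$.
\end{description}
If these conditions fail, there is $c>0$ such that $N_{\alpha,B}(d)\ge d^{1+c}$ for all large $d$.
\end{thm}
\begin{proof}
Proposition \ref{prop:sufficient} shows that (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. If $\alpha<1$, Theorem \ref{thm:lower}(a) applies with $\delta=1-\alpha$. If $\alpha\ge1$, Theorem \ref{thm:lower}(b) applies with any sufficiently small $\delta$. In both cases the last assertion holds, so (ii) fails.
\end{proof}

The next two corollaries are special cases. The second concerns the signed symmetric covariations that occur in the series (\ref{series}).

\begin{cor}[Finitely many orders]
A finite set $B$ forces linear independence if and only if $\alpha-1\in B$.
\end{cor}

\begin{cor}[Odd orders]
A set $B\subset\{1,3,5,\ldots\}$ forces linear independence if and only if $\alpha\ge1$ and $\sum_{k\in B}1/k=\infty$. For $\alpha\in[1,2)$, the odd primes therefore suffice and the odd squares do not.
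\end{cor}

\section{Symmetric Covariations and Dimension}
\label{sec:dimension}
For $\beta\ge\alpha/2$, the matrix $R_\beta(\bm X)$ is positive semidefinite, like a covariance matrix. This range includes the orders $\beta\in[\alpha/2,\alpha]$ for which \cite{DingPeng} defines a correlation coefficient. Since $\alpha-1<\alpha/2$, no single order in it forces linear independence. We show that the equation $R_\beta(\bm X)=I$ nevertheless forces the dimension to be at least a constant times $N^{(2+\alpha)/4}$.

We use the following form of the reweighting lemma of \cite{Cohen}. A proof is included in Sect.~\ref{app:weights}.

\begin{lem}
\label{lem:weights}
Let $V\subset\mathbb R^N$ be a subspace of dimension at most $d$, where $d\ge1$. There is a diagonal matrix $W$ whose diagonal entries lie in $[0,1]$, at least $N/2$ of them being equal to $1$, such that
$$
\|W\bm s\|_\infty^2\le\frac{2d}{N}\,\|W\bm s\|_2^2\qquad\text{for all }\bm s\in V.
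$$
\end{lem}

\begin{thm}
\label{thm:count}
Let $\alpha\in(0,2)$ and $\beta\ge\alpha/2$. Then
$$
d^{\,1+(2-\alpha)/5000}\le N_{\alpha,\beta}(d)\le C_{\alpha,\beta}\,d^{\,4/(2+\alpha)}.
$$
The upper bound holds for all $d\ge1$, and the lower bound for all sufficiently large $d$.
\end{thm}
\begin{proof}
Since $\beta-(\alpha-1)\ge(2-\alpha)/2$, the lower bound is Theorem \ref{thm:lower}(b) with $\delta=2(2-\alpha)/5$.

For the upper bound, suppose that $R_\beta(\bm X)=I_N$ and that $\varGamma$ is carried by a subspace $V$ of dimension at most $d$. Take $W$ from Lemma \ref{lem:weights}, and let $\Pi$ be the orthogonal projection onto $WV$. Put
$$
\mathsf K(\bm s)=\big(K_\beta(s_i,s_j)\big)_{i,j},\qquad Q(\bm s)=\tr\big(\Pi\,\mathsf K(\bm s)\big)\ge0.
$$
Then $\int Q\ud\varGamma=\tr\Pi\le d$. Set
$$
r=1+\frac\alpha2\in(\alpha,2),\qquad\sigma=\frac2r-1=1-\frac\alpha r=\frac{2-\alpha}{2+\alpha}.
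$$
Below, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\beta$. We claim that
\begin{equation}
\label{pointwise}
\sum_i|(W\bm s)_i|^\alpha\le Cd^{\sigma}Q(\bm s),\qquad\bm s\in V.
\end{equation}
Integrating (\ref{pointwise}) gives $N/2\le Cd^{1+\sigma}$, which is the required bound.

To prove the claim, let $\bm y=W\bm s$, which we may assume to be nonzero. Put
$$
m(T)=\#\{i:|y_i|\ge T\},\qquad M=\sup_{T>0}T^rm(T).
$$
We have $y_is_i\ge0$ and $|y_i|\le|s_i|$ for every $i$, and $\bm y$ lies in the range of $\Pi$. Lemma \ref{lem:psd} therefore gives, for every $T>0$,
$$
\|\bm y\|_2^2\,Q(\bm s)\ge\bm y^\top\mathsf K(\bm s)\bm y\ge T^\alpha\Big(\sum_iy_i\varphi(s_i/T)\Big)^2\ge\varphi(1)^2\big(T^rm(T)\big)^2.
$$
Thus $Q(\bm s)\ge cM^2/\|\bm y\|_2^2$. Next, by Lemma \ref{lem:weights},
$$
\|\bm y\|_2^2=\int_0^{\|\bm y\|_\infty}2Tm(T)\ud T\le CM\|\bm y\|_\infty^{2-r}\le CM(d/N)^{1-r/2}\|\bm y\|_2^{2-r}.
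$$
Hence $\|\bm y\|_2^2\le CM^{2/r}(d/N)^\sigma$. As $2-2/r=\alpha/r$, we obtain
\begin{equation}
\label{Qlower}
Q(\bm s)\ge cM^{\alpha/r}(N/d)^\sigma.
\end{equation}
On the other hand, the $j$-th largest of the numbers $|y_i|$ is at most $(M/j)^{1/r}$. Since $\alpha<r$, this gives $\sum_i|y_i|^\alpha\le CM^{\alpha/r}N^\sigma$. Together with (\ref{Qlower}), it proves (\ref{pointwise}).
\end{proof}

Both exponents in Theorem \ref{thm:count} exceed $1$ by an amount of order $2-\alpha$. For the $\alpha$-spectral covariance, the upper exponent is also sharp in the limit $\alpha\to0$.

\begin{prop}[Sharpness for small $\alpha$]
\label{prop:small}
The limit
$$
\gamma(\alpha)=\lim_{d\to\infty}\frac{\log N_{\alpha,\alpha/2}(d)}{\log d}
$$
exists for every $\alpha\in(0,2)$, and $\gamma(\alpha)\to2$ as $\alpha\to0$.
\end{prop}
\begin{proof}
The kernel $K_{\alpha/2}(s,t)=(st)^{\langle\alpha/2\rangle}$ is multiplicative. The image of a product of two spectral measures under $(\bm s,\bm s')\mapsto\bm s\otimes\bm s'$ therefore has, as its matrix $R_{\alpha/2}$, the Kronecker product of the two original matrices. So the nondecreasing function $N_{\alpha,\alpha/2}$ is supermultiplicative. It follows that the limit exists and equals $\sup_{d\ge2}\log N_{\alpha,\alpha/2}(d)/\log d$. It is less than $2$ by Theorem \ref{thm:count}. It now suffices to prove, for each fixed $\ell\ge2$, that
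\begin{equation}
\label{square}
N_{\alpha,\alpha/2}(8\ell)\ge\ell^2\qquad\text{for all sufficiently small }\alpha.
\end{equation}

Let $J=\{0,\ldots,\ell-1\}^2$, and let $\omega=(\theta,\zeta_1,\zeta_2)$ range over the torus $(\mathbb R/2\pi\mathbb Z)^3$. For almost every $\omega$ there are unique nonzero real numbers $r_1,r_2$ with $r_1e^{i\zeta_1}+r_2e^{i\zeta_2}=1$. Define $f(\omega)\in\mathbb R^J$ by
$$
f_z(\omega)=|r_1|^{z_1}|r_2|^{z_2}\sin(\theta+\zeta\cdot z),\qquad z\in J.
$$
With $x=r_1e^{i\zeta_1}$, this reads
$$
f_z(\omega)=\sign(r_1)^{z_1}\sign(r_2)^{z_2}\,\im\big(e^{i\theta}x^{z_1}(1-x)^{z_2}\big).
$$
The vector $(x^{z_1}(1-x)^{z_2})_{z\in J}$ is a polynomial in $x$ of degree $2\ell-2$ with coefficients in $\mathbb R^J$. There are four choices of signs, so all the vectors $f(\omega)$ lie in one subspace of dimension at most $8\ell$.

Let $\chi_z=\sign\sin(\theta+\zeta\cdot z)$. For $z\ne z'$, the two phases are independent and uniform under Haar measure, so $\chi_z\chi_{z'}$ has mean zero. We show that these products are linearly independent. Suppose that $\sum_{\{z,z'\}}b_{z,z'}\chi_z\chi_{z'}=0$ almost everywhere. Here $b$ is symmetric, and we set it to zero when an index lies outside $J$. For almost every $\zeta$, only $\chi_z$ jumps at $\theta=-\zeta\cdot z$, and the jump of the sum must vanish. This gives
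$$
\sum_{\Delta}(b_{z,z+\Delta}-b_{z,z-\Delta})\sign\sin(\zeta\cdot\Delta)=0,\qquad z\in J,
$$
where $\Delta$ runs over $\mathbb Z^2\setminus\{0\}$ modulo sign. The Fourier spectrum of $\sign\sin(\zeta\cdot\Delta)$ consists of the odd multiples of $\Delta$. A shortest $\Delta$ with a nonzero coefficient would thus give a nonzero Fourier coefficient of the sum. Hence $b_{z,z+\Delta}=b_{z-\Delta,z}$ for all $z\in J$ and $\Delta\ne0$. Iterating until an index leaves $J$, we get $b=0$.

Every nontrivial combination of the products is therefore negative on a set of positive measure. Hence there are finitely many points $\omega_j$, with all $f_z(\omega_j)\ne0$, such that the origin is interior to the convex hull of the vectors $\big(\chi_z(\omega_j)\chi_{z'}(\omega_j)\big)_{\{z,z'\}}$. As $\alpha\to0$,
$$
K_{\alpha/2}\big(f_z(\omega_j),f_{z'}(\omega_j)\big)\longrightarrow\chi_z(\omega_j)\chi_{z'}(\omega_j).
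$$
For small $\alpha$ the origin thus lies in the convex hull of the vectors on the left. By (\ref{RF}), we obtain $\ell^2$ nonzero $\{\alpha/2\}$-uncorrelated variables whose span has dimension at most $8\ell$. Since $K_{\alpha/2}$ is multiplicative, we may divide each variable by its scale. This proves (\ref{square}).
\end{proof}

\section{Conclusion and Future Research}
\label{sec:conclusion}
For every $\alpha\in(0,2)$ and every set of orders, we have decided whether vanishing signed symmetric covariations force linear independence. When they do, the reason is always the single order $\alpha-1$, which is either present in the set or recovered from it by continuity or analyticity. When they do not, the number of uncorrelated variables can exceed the dimension by a power of the dimension. In those cases the rank of a symmetric covariation matrix can greatly overstate the number of underlying factors, even if the matrix is known exactly.

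Three problems remain. First, we have not found the exact growth exponent for a fixed $\alpha$ and $\beta\ge\alpha/2$. The constants in Theorem \ref{thm:lower} are not optimized, and we do not know whether $\gamma(\alpha)=4/(2+\alpha)$. Second, our upper bound uses positive semidefiniteness and a common scale. We do not know whether $N_{\alpha,\beta}(d)$ is bounded by a polynomial when $\beta<\alpha/2$ and $\beta\ne\alpha-1$. Third, the examples with $\alpha<1$ and $B=[0,\infty)$ are large and are obtained by compactness. It would be useful to have a small explicit one; by Remark \ref{rmk:finite}, its spectral measure cannot have finite support.

\appendix
\section{Proofs of Statements}
\subsection{Proof of Lemma \ref{lem:exp}}
\label{app:exp}
\begin{proof}
Let $p(t)=\sum_{\beta\in B'}\lambda_\beta e^{-\beta t}$, with $B'\subset B$ finite and $\|p\|_{(0)}=1$. All constants below are independent of $p$ and $B'$. Put
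$$
P(z)=\sum_{\beta\in B'}\frac{\lambda_\beta}{\beta-z}.
$$
For $\re z<0$ we have $P(z)=\int_0^\infty p(t)e^{zt}\ud t$, and so
\begin{equation}
\label{left}
|P(z)|\le1/|\re z|.
\end{equation}

To bound $P$ in the right half-plane, consider
$$
\Phi(z)=\frac{z^4}{(1+z)^5}\prod_{\beta\in B'}\frac{\beta-z}{\beta+z}.
$$
This rational function vanishes at infinity and has all its poles in $\re z<0$. Hence $\Phi(z)=\int_0^\infty\phi(u)e^{-zu}\ud u$ for $\re z\ge0$, where $\phi$ decays exponentially. At $z=iy$ the product over $B'$ equals $e^{-i\vartheta(y)}$, with $\vartheta(y)=2\sum_{\beta\in B'}\arctan(y/\beta)$. For $y\ne0$,
$$
0\le\vartheta'(y)=\sum_{\beta\in B'}\frac{2\beta}{\beta^2+y^2}\le2\Sigma(B)\max\{1,y^{-2}\},\qquad|\vartheta''(y)|\le\frac{2\vartheta'(y)}{|y|}.
$$
Because of the factor $z^4/(1+z)^5$, the first two derivatives of $y\mapsto\Phi(iy)$ are therefore bounded by $C/(1+|y|)$. Plancherel's theorem gives $\int_0^\infty(u^2+u^4)|\phi(u)|^2\ud u\le C$. By the Cauchy--Schwarz inequality, $\int_0^\infty u|\phi(u)|\ud u\le C$. Since $\Phi$ vanishes on $B'$,
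$$
\Phi(z)P(z)=\sum_{\beta\in B'}\lambda_\beta\frac{\Phi(z)-\Phi(\beta)}{\beta-z}=\int_0^\infty\phi(u)\int_0^up(v)e^{-z(u-v)}\ud v\ud u.
$$
Thus $|\Phi P|\le C$ on $\re z\ge0$. Moreover,
$$
\Big|\frac{\beta+z}{\beta-z}\Big|^2=1+\frac{4\beta\re z}{|\beta-z|^2}.
$$
Fix $\eta>0$. If $\re z\ge0$, $|z|\ge\eta$, and $|z-\beta|\ge\eta(1+\beta)$ for all $\beta\in B$, the product of the last expression over $B'$ is at most $\exp(4\eta^{-2}\Sigma(B)\re z)$. For such $z$ we conclude that
\begin{equation}
\label{right}
|P(z)|\le C_\eta e^{C_\eta|z|}.
\end{equation}

\emph{The first estimate.} On the two rays $z=b+\rho e^{\pm i\pi/4}$, $\rho\ge0$, we have $|z|\ge b$ and $|z-\beta|\ge|\beta-b|/\sqrt2$. As $b\notin\overline B$, (\ref{right}) applies there, with $\eta$ depending only on $B$ and $b$. For $t>0$, the residue theorem for $P(z)e^{-zt}$ in the sector between the rays gives
$$
|p^{>b}(t)|\le Ce^{-bt}\int_0^\infty e^{C\rho-t\rho/\sqrt2}\ud\rho.
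$$
The integral is at most $1$ for $t\ge t_0:=\sqrt2(C+1)$.

\emph{The second estimate.} We claim that $|P|\le C$ on the boundary of the rectangle with vertices $-1\pm i$ and $b\pm i$. On the vertical sides this follows from (\ref{left}) and (\ref{right}). For the upper side, consider the function
$$
(z-i/2)(z-2i)P(z)\qquad\text{on }\{-1\le\re z\le b,\ 1/2\le\im z\le2\}.
$$
It is holomorphic there. On the boundary of this region it is bounded by a constant, by (\ref{left}) where $\re z<0$ and by (\ref{right}) where $\re z\ge0$. The maximum principle then bounds $P$ on the segment $\im z=1$. The lower side follows by conjugation, and the claim is proved.

For $t\le0$ we have $|e^{-zt}|\le e^{-bt}$ on the first rectangle. The residue theorem now gives $|p^{<b}(t)|\le Ce^{-bt}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}
\label{app:code}
\begin{proof}
Choose $v_1,\ldots,v_n\in G$ independently and uniformly, and put $g(w)=\sum_{l=1}^n(-1)^{w\cdot v_l}$. For $w\ne0$, Hoeffding's inequality gives
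$$
\mathbb P\big(|g(w)|>36k\big)\le2e^{-(36k)^2/(2n)}=2e^{-2k}.
$$
Since $2\cdot4^ke^{-2k}<1$ for $k\ge2$, we may fix the $v_l$ so that $|g(w)|\le36k$ for all $w\ne0$. Let $\kappa(w)$ be the word $(w\cdot v_1,\ldots,w\cdot v_n)$ written twice. This map is linear. It is injective because $g(w)\ne n$ for $w\ne0$.

Given $u$ and $\nu$, the set $J_0=\{l:u\cdot v_l=\nu\}$ has $(n+(-1)^\nu g(u))/2$ elements, a number between $144k$ and $180k$. Choose $J\subset J_0$ with $144k$ elements. Let $A$ consist of $n$ ones followed by the indicator of $J$. The places $l$ and $n+l$ together contribute $1$ to $|A+\kappa(w)|$ if $l\notin J$, and $1+(-1)^{w\cdot v_l}$ if $l\in J$. Therefore
$$
h(w)=\sum_{l\in J}(-1)^{w\cdot v_l},
$$
which gives the stated values at $0$ and $u$. For $w\notin\{0,u\}$, the same sum over $J_0$ equals $(g(w)+(-1)^\nu g(w+u))/2$, whose absolute value is at most $36k$. Passing from $J_0$ to $J$ removes at most $36k$ terms, so $|h(w)|\le72k$.
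\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}
\label{app:weights}
\begin{proof}
Write $V=\{(\langle u_i,x\rangle)_{i\le N}:x\in\mathbb R^d\}$, and put $\tau=2d/N$. For $\epsilon>0$ and $\bm t\in(0,1]^N$, let $E(\bm t)=\epsilon I+\sum_it_iu_iu_i^\top$. The function
$$
\log\det E(\bm t)-\tau\sum_i\log t_i
$$
tends to infinity as $\min_it_i\to0$, so it attains its minimum. At a minimizer,
$$
t_i\,u_i^\top E(\bm t)^{-1}u_i\le\tau\qquad\text{for all }i,
$$
with equality whenever $t_i<1$. The left-hand sides sum to at most $d$. Hence at most $d/\tau=N/2$ of the $t_i$ are smaller than $1$. By the Cauchy--Schwarz inequality,
$$
t_i\langle u_i,x\rangle^2\le\tau\,x^\top E(\bm t)x=\tau\Big(\epsilon\|x\|_2^2+\sum_jt_j\langle u_j,x\rangle^2\Big).
$$
Let $\epsilon\to0$ along a sequence on which $\bm t$ converges and the set $\{i:t_i=1\}$ is constant. The square roots of the limiting values $t_i$ form the diagonal of the required matrix $W$.
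\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In \emph{Proc. 49th ACM STOC}, 2017. arXiv:1611.05558.
\bibitem{AP} N. Alon and P. Pudl\'ak. Equilateral sets in $l_p^n$. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{BE} P. Borwein and T. Erd\'elyi. The full M\"untz theorem in $C[0,1]$ and $L_1[0,1]$. \emph{J. London Math. Soc.} 54, 1996.
\bibitem{CM} S. Cambanis and G. Miller. Linear problems in $p$th order and stable processes. \emph{SIAM J. Appl. Math.} 41, 1981.
\bibitem{CE} J. A. Clarkson and P. Erd\H os. Approximation by polynomials. \emph{Duke Math. J.} 10, 1943.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.
\bibitem{DP} J. Damarackas and V. Paulauskas. Spectral covariance and limit theorems for random fields with infinite variance. \emph{J. Multivariate Anal.} 153, 2017.
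\bibitem{DingPeng} Y. Ding and Q. Peng. Series representation of jointly S$\alpha$S distribution via symmetric covariations. arXiv:1910.00675, 2019.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{GK} B. Garel and B. Kodia. Signed symmetric covariation coefficient for alpha-stable dependence modeling. \emph{C. R. Math.} 347, 2009.
\bibitem{GXZ} H.-J. Ge, Z. Xu and Y. Zhou. Kusner's conjecture: exact values and linear bounds. arXiv:2606.03987, 2026.
\bibitem{Kusner1} \emph{Kusner's conjecture is false for $p=1$: equilateral sets beyond every linear bound}. Preprint, arXiv:2612.20038, 2026.
\bibitem{Malykhin} Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801, 2020.
\bibitem{Miller} G. Miller. Properties of certain symmetric stable distributions. \emph{J. Multivariate Anal.} 8, 1978.
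\bibitem{Paley} R. E. A. C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.} 12, 1933.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{Schwartz} L. Schwartz. \emph{\'Etude des sommes d'exponentielles}. Hermann, 2nd edition, 1959.
\bibitem{Swanepoel} K. J. Swanepoel. A problem of Kusner on equilateral sets. \emph{Arch. Math.} 83, 2004.
\end{thebibliography}

\end{document}
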